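\documentclass[12pt,leqno,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,enumitem,titlesec}
\usepackage[round]{natbib}
\titleformat{\section}[block]{\centering\large\scshape}{\thesection.}{0.08in}{}
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection.}{0.04in}{}[.]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pbar}{\overline{\mathbb P}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{\Large\textsc{Recovery Limits for Eigenvector Alignment at Every
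Sample Size, Dimension and Spectrum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(\Xi\) be the matrix of inner products between the sample and population
eigenvectors of \(n\) Gaussian observations in \(\R^p\). We prove that no
estimator, even one that knows the population spectrum, recovers the magnitude
of any off-diagonal entry of \(\Xi\) to relative error \(\epsilon\) with
worst-case probability above \(C\sqrt\epsilon\). The constant is absolute, the
exponent is optimal, and nothing is assumed about \(n\), \(p\) or the
eigenvalues. Earlier impossibility results for \(\Xi\) concern spiked models
with \(n\) fixed and \(p\to\infty\). The proof rests on a dimension-free
anti-concentration inequality for the Harish-Chandra--Itzykson--Zuber law on
the orthogonal group. As a first consequence, an observed gap in the sample
spectrum bounds the off-diagonal entries of the corresponding row, in every
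dimension. As a second, when \(n\to\infty\), a leading column of \(\Xi\) is
recoverable if and only if it is asymptotically diagonal and deterministic.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) replaces the eigenvectors of a covariance
matrix by those of a sample covariance matrix. Anyone who interprets the
components one at a time would like to know how much of each population
direction has leaked into each sample direction in the data at hand. Write
\(\cB=(b_1,\dots,b_p)\) and \(\cH=(h_1,\dots,h_p)\) for the population and
sample eigenvectors, ordered by decreasing eigenvalue. The leakage is described
by the alignment matrix
\[
  \Xi=\cH^\top\cB,\qquad \Xi_{ij}=\langle h_i,b_j\rangle .
\]
This matrix depends on both the data and the unknown parameter. Our question is
whether its realized entries can be estimated.

\citet{GS} posed this question in the high-dimension, low-sample-size (HDLSS)
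regime. There \(n\) is fixed, \(p\to\infty\), and \(q\geq2\) eigenvalues grow
linearly in \(p\). They show that the sample spectrum recovers the row Gram
matrix of the leading \(q\times q\) block of \(\Xi\). They also show that the
block itself is recovered to accuracy \(\epsilon\) with worst-case probability
at most some \(u(\epsilon)\) that vanishes with \(\epsilon\). In the same
regime, \citet{Bern} split the error of a principal component into an estimable
part and a rotation that the data do not determine. The bound \(u\) comes from
comparing densities on the fixed space \(\R^{n\times q}\), so it depends on
\(n\) and on the spike strengths. Gurdogan and Shkolnik point out that the
comparison does not survive when \(n\) grows, and they leave that case open.

Much is known about the distribution of \(\Xi\) in particular regimes. See
\citet{And} for fixed dimension and \citet{Paul}, \citet{BKYY} and
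\citet{BDWW} for spiked models with \(p\) and \(n\) both large. Additive models
are treated by \citet{Ben} and, at the critical spike strength, by
\citet{BWZ}. Deterministic equivalents for averaged overlaps are given by
\citet{LP} and \citet{LinPan}. A limit law does not settle our question,
because a quantity can fluctuate and still be a function of the data. With a
single HDLSS spike, for example, \(|\Xi_{11}|\) has a nondegenerate random
limit \citep{JSM} and yet is estimated consistently \citep{GPS}. The lower
bounds of \citet{Wahl} hold for every spectrum, in the model that we use below,
but their target is a population eigenprojection rather than a realized error.

We show that for Gaussian data the obstruction is present in every regime and
in every off-diagonal entry separately. For all \(n\) and \(p\), every known
spectrum, all \(i\neq j\) and every estimator \(f\),
\begin{equation}\label{eq:intro}
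  \inf_{\cB\in O(p)}\PP_\cB\Bigl(\bigl|f(Y)-|\Xi_{ij}|\bigr|
  \leq\epsilon\,|\Xi_{ij}|\Bigr)\leq C\sqrt\epsilon ,
\end{equation}
where \(C\) is an absolute constant (Theorem~\ref{thm:main}). The exponent
\(1/2\) cannot be improved. Since the target is a magnitude, sign conventions
play no role. Since the error is relative, the bound has content however small
the entry is. It applies equally to separated spikes, nearly tied spikes,
critical spikes and the bulk. Behind \eqref{eq:intro} is an anti-concentration
inequality on the orthogonal group (Theorem~\ref{thm:hciz}). We know of no
earlier bound of this uniformity for eigenvector entries, even without
conditioning on the data.

The same inequality has a positive use. The rule of thumb of \citet{North}
trusts a sample eigenvector when its relative eigenvalue gap is large compared
with \(n^{-1/2}\). Theorem~\ref{thm:gap} proves a form of this rule for every
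covariance matrix in every dimension: a visible gap makes the corresponding row
of \(\Xi\) entrywise close to a deterministic diagonal row. \citet{KL} proved
concentration of this type when the operator norm error of the sample
covariance is small compared with the population gap. We follow them in using
Gaussian concentration, but we need no such condition.

Together these results characterize recovery when the sample size grows
(Theorem~\ref{thm:dich}). For arbitrary dimensions and spectra, a leading
column of \(\Xi\) can be estimated consistently only if a constant already
estimates it consistently.

Section~\ref{sec:main} sets up the model, states the results and outlines the
argument. The proofs of the theorems are in Appendix~\ref{sec:app}. Throughout,
\(C\) and \(c\) denote positive absolute constants that may change from line to
line.

\section{Model and Main Results}\label{sec:main}

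\subsection{The orbit-indexed Gaussian model}
Fix \(n\geq1\), \(p\geq2\) and \(\Lambda=\diag(\lambda_1,\dots,\lambda_p)\)
with \(\lambda_1\geq\dots\geq\lambda_p>0\). For \(\cB\in O(p)\), let
\(\PP_\cB\) be the law of
\[
  Y=\cB\Lambda^{1/2}Z\in\R^{p\times n},
\]
where \(Z\) has independent standard normal entries. The population covariance
is \(\cB\Lambda\cB^\top\), and only \(\cB\) is unknown. Its column \(b_j\) is
identified up to sign when \(\lambda_j\) is simple. That is the case of
interest, although the proofs allow ties. We write \(\Pbar\) for the joint law
of \((\cB,Y)\) when \(\cB\) is Haar distributed.

\subsection{Eigenvector selection}
Let \(S=YY^\top/n\) have eigenvalues \(\ell_1\geq\dots\geq\ell_p\). Let \(\cH\)
be any Borel choice of a corresponding orthonormal eigenbasis, and set
\(\Xi=\cH^\top\cB\). The first \(r:=\min(n,p)\) sample eigenvalues are almost
surely positive and simple. Hence, for \(i\leq r\) and fixed \(w\in\R^p\), the
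variable \(|\langle h_i,\cB w\rangle|\) is almost surely a function of \(Z\)
alone. Its law depends neither on the selection nor on \(\cB\), and we omit the
subscript \(\cB\) for such variables.

\subsection{What is estimable}
The positive result involves one statistic of the sample spectrum.

\begin{defn}[Standardized sample gap]
For \(\ell_i>0\), let
\[
  \widehat\gamma_i:=\sqrt n\,\min\Bigl\{1,\ \min_{k\neq i}
  \bigl|\ell_k/\ell_i-1\bigr|\Bigr\},
\]
and let \(\widehat\gamma_i:=0\) if \(\ell_i=0\).
\end{defn}

Let \(\psi_i\) be a median of \(|\Xi_{ii}|\). This number depends only on
\((n,\Lambda,i)\).

\begin{theorem}[An observed gap certifies a diagonal row]\label{thm:gap}
Let \(i\leq\min(p,n/2)\). For every \(\cB\), every nonrandom unit vector
\(u\perp b_i\) and every \(t\geq0\),
\[
  \PP_\cB\Bigl(\widehat\gamma_i\,\bigl||\Xi_{ii}|-\psi_i\bigr|>t\Bigr)
  +\PP_\cB\Bigl(\widehat\gamma_i\,|\langle h_i,u\rangle|>t\Bigr)
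  \leq Ce^{-ct^2}.
\]
\end{theorem}

Taking \(u=b_j\) gives the upper confidence bound \(t/\widehat\gamma_i\) for an
off-diagonal magnitude \(|\Xi_{ij}|\). This bound requires no knowledge of
\(\Lambda\), and it remains valid when \(h_i\) is inconsistent. The main
theorem shows that, although such an entry can be bounded, it can never be
measured.

\subsection{Entrywise recovery and the main theorem}
We allow the statistician to choose a direction after seeing the data. Fix
\(j\leq p\). Let \(v:\R^{p\times n}\to\R^p\setminus\{0\}\) be a Borel map with
\(v(Y)\perp h_j\), and let \(f:\R^{p\times n}\to\R\) be a Borel estimator.
Define the recovery event
\[
  A_{f,v,\epsilon}:=\Bigl\{\bigl|f(Y)-|\langle v(Y),b_j\rangle|\bigr|
  \leq\epsilon\,|\langle v(Y),b_j\rangle|\Bigr\}.
\]
For \(v(Y)=h_i\) with \(i\neq j\), this is the event in \eqref{eq:intro}.

\begin{theorem}[Universal recovery bound]\label{thm:main}
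For all \(n,p,\Lambda,j,v,f\) as above and all \(\epsilon>0\),
\begin{equation}\label{eq:cond}
  \Pbar\bigl(A_{f,v,\epsilon}\bigm|Y\bigr)\leq C\sqrt\epsilon
  \qquad\text{almost surely.}
\end{equation}
In particular,
\(\inf_{\cB\in O(p)}\PP_\cB(A_{f,v,\epsilon})\leq C\sqrt\epsilon\).

Conversely, for every \(n\) and every \(0<\epsilon\leq1\), there are a model
with \(p=2\) and \(\lambda_1>\lambda_2\) and an estimator of \(|\Xi_{21}|\)
whose recovery probability is at least \(\sqrt\epsilon/2\) at every \(\cB\).
\end{theorem}

\begin{remark}[What the estimator may know]
Both \(f\) and \(v\) may depend on \(\Lambda\). Because \eqref{eq:cond} is
conditional on the data, the estimator gains nothing by answering only on
favorable samples or by picking the entry that looks easiest.
\end{remark}

\begin{corollary}[Zero is minimax up to a constant]\label{cor:risk}
Let \(\mathcal I\) be any set of pairs \((i,j)\) with \(i\leq r\) and
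\(i\neq j\). Then
\[
  c\,\E\sum_{(i,j)\in\mathcal I}\Xi_{ij}^2
  \leq\inf_f\sup_{\cB}\E_\cB\sum_{(i,j)\in\mathcal I}
  \bigl(f_{ij}(Y)-|\Xi_{ij}|\bigr)^2
  \leq\E\sum_{(i,j)\in\mathcal I}\Xi_{ij}^2 .
\]
\end{corollary}

\begin{proof}
The estimator \(f=0\) gives the upper bound. For the lower bound, fix
\(\epsilon_0\) so that the right side of \eqref{eq:cond} is \(1/2\). Write
\(\xi=|\Xi_{ij}|\) and \(f=f_{ij}(Y)\). With conditional probability at least
\(1/2\) we have \(|f-\xi|>\epsilon_0\xi\), and then
\(|f|\leq(1+\epsilon_0^{-1})|f-\xi|\). Hence
\(f^2\leq C\,\overline\E[(f-\xi)^2\mid Y]\). Since
\(\xi^2\leq2f^2+2(f-\xi)^2\), it follows that
\(\E\xi^2\leq C\,\overline\E(f-\xi)^2\). Sum over \(\mathcal I\) and bound the
Haar average by the supremum.
\end{proof}

The next theorem concerns absolute error and a growing sample.

\begin{theorem}[Recoverable means deterministic]\label{thm:dich}
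Let \(n\to\infty\). Let \(p\), \(\Lambda\) and \(j\leq\min(p,n/2)\) depend on
\(n\) in any way. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item There are estimators \(f_{n,i}\), which may depend on \(\Lambda\), such
that for every \(\epsilon>0\),
\[
  \sup_\cB\PP_\cB\Bigl(\max_{i\leq r}\bigl|f_{n,i}(Y)-|\Xi_{ij}|\bigr|
  >\epsilon\Bigr)\to0 .
\]
\item \(\max_{i\leq r,\,i\neq j}|\Xi_{ij}|\to0\) in probability.
\item \(\max_{i\leq r}\bigl||\Xi_{ij}|-\psi_j\one_{\{i=j\}}\bigr|\to0\) in
probability.
\end{enumerate}
\end{theorem}

The single-spike HDLSS model shows that the condition \(n\to\infty\) cannot be
dropped. There the leading column is recoverable and remains random.

\subsection{Why the proof uses Gaussian data and off-diagonal entries}
Gaussianity gives the conditional law of \(\Xi\) an explicit form. For real
diagonal \(p\times p\) matrices \(A\) and \(\Theta\), let \(\pi_{A,\Theta}\) be
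the probability measure on \(O(p)\) whose density with respect to Haar measure
is proportional to
\[
  \exp\tr\bigl(AO\Theta O^\top\bigr).
\]
This is the Harish-Chandra--Itzykson--Zuber law, known in statistics as the
matrix Bingham law. Its role as a posterior for eigenvectors is standard
\citep{Hoff}. Our results rest on the following inequality.

\begin{theorem}[Anti-concentration on the orthogonal group]\label{thm:hciz}
Suppose that the diagonals of \(A\) and \(\Theta\) are both nonincreasing. For
every \(j\), every \(w\in\R^p\) with \(w_j=0\) and every \(\epsilon>0\),
\[
  \pi_{A,\Theta}\Bigl(\bigl||w^\top Oe_j|-1\bigr|\leq\epsilon\Bigr)
  \leq C\sqrt\epsilon .
\]
The same bound holds for \(e_j^\top Ow\).
\end{theorem}

The length of \(w\) is arbitrary, so the inequality holds at every scale.

Some distributional assumption is needed in Theorem~\ref{thm:main}. Suppose
that the eigenvalues are distinct and that each observation equals
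\(\pm\sqrt{p\lambda_k}\,b_k\), with a uniform sign and a uniform index \(k\).
The covariance is again \(\cB\Lambda\cB^\top\). But once every index has been
drawn, all the \(|\Xi_{ij}|\) are known exactly. The theorem of \citet{GS}
allows non-Gaussian scores and noise and a known signal subspace, so it is not
a special case of ours.

The restriction to off-diagonal entries is also needed. By
Theorem~\ref{thm:gap}, a diagonal entry of order one is recovered by
\(\psi_i\) whenever \(\widehat\gamma_i\) is large.

\subsection{Proof idea}
A column of a matrix with law \(\pi_{A,\Theta}\) can be generated by the
eigenvector flow of Dyson Brownian motion. Following \citet{BY}, we condition
on the eigenvalue path. The column then starts at \(e_j\) and undergoes
independent Brownian rotations in the coordinate planes, at rates over which we
have no control.

We next condition on all rotations that do not involve coordinate \(j\). In the
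remaining noise, the Wiener chaos expansion is ordered by the number of
excursions from coordinate \(j\). Run the flow until the first return term has
a small size \(\delta\), and condition also on the noise after that time. The
overlap is now a quadratic polynomial in Gaussian variables plus a remainder of
relative size \(\delta\). The quadratic part fluctuates by at least \(\delta\)
times its mean. If the return term never reaches \(\delta\), the overlap has
mean zero and is nearly Gaussian. This last case is the only one that uses
\(w_j=0\).

Quadratic Gaussian polynomials have small-ball probabilities of order
\(\sqrt\epsilon\) \citep{CW}. To keep that exponent in the presence of the
remainder, we prove a weighted bound by integration by parts, a familiar device
in this setting \citep{NP}. We then sum it over dyadic values of \(\delta\).

\subsection{Conclusion}
For Gaussian data, the mixing between a sample direction and a different
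population direction cannot be measured to small relative error, whatever the
sample size, dimension and spectrum. The sample spectrum does supply an upper
bound on it. We have not determined the best constant in
Theorem~\ref{thm:main}. The two-dimensional example in its proof attains
\(\frac2\pi\arccos\frac1{1+\epsilon}\), and we do not know whether this value
is extremal.

\appendix
\section{Proofs and auxiliary lemmas}\label{sec:app}

\subsection{A small-ball lemma for a linear diffusion}
We use the following facts from \citet[Chapter~1]{Nua}. Consider Brownian
motion \(\beta\) in \(\R^d\) on \([0,t]\), and let
\(\mathfrak H=L^2([0,t];\R^d)\). Write \(\beta(e)\) for the Wiener integral of
\(e\in\mathfrak H\), \(D\) for the Malliavin derivative, and
\(D_eW=\langle DW,e\rangle\). The space \(\mathbb D^{1,2}\) has norm
\(\|W\|_{1,2}^2=\E W^2+\E|DW|^2\), and the chain rule holds in it for Lipschitz
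functions. Let \(\mathcal N\) be the operator that multiplies the \(m\)th
Wiener chaos by \(m\). For \(W\in\mathbb D^{1,2}\) and \(F\) in the domain of
\(\mathcal N\),
\begin{equation}\label{eq:ibp}
  \E[D_eW]=\E[W\beta(e)],\qquad
  \E\langle DW,DF\rangle=\E[W\mathcal NF].
\end{equation}
If \(F_m\) lies in the \(m\)th chaos and \(q\geq2\), hypercontractivity gives
\begin{equation}\label{eq:hyper}
  \|D^iF_m\|_{L^q}\leq m^{i/2}(q-1)^{m/2}\|F_m\|_{L^2},\qquad i\geq0,
\end{equation}
with derivatives measured in Hilbert--Schmidt norm.

\begin{lemma}[Dimension-free small balls]\label{lem:sde}
Let \(P,R:[0,1]\to\R^{d\times d}\) be continuous and nonrandom. Let
\((M_t,z_t)\in\R\times\R^d\) solve
\begin{equation}\label{eq:sde}
  dz_t=M_tP_t\,d\beta_t,\qquad dM_t=\langle z_t,R_t\,d\beta_t\rangle,
  \qquad (M_0,z_0)=(1,0).
\end{equation}
For every \(w\in\R^d\) and \(\epsilon>0\), the variable
\(\xi=\langle w,z_1\rangle\) satisfies
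\[
  \PP(|\xi-1|\leq\epsilon)\leq C\sqrt\epsilon .
\]
\end{lemma}

\begin{proof}
We may assume that \(\epsilon\leq1/2\). Let
\(\mathcal E=\{|\xi-1|\leq\epsilon\}\).

\paragraph{Chaos expansion.}
Picard iteration gives \(M=\sum_{k\geq0}M^{(2k)}\) and
\(z=\sum_{k\geq0}z^{(2k+1)}\) in \(L^2\), where \(M^{(0)}=1\) and
\[
  z_t^{(2k+1)}=\int_0^tM_s^{(2k)}P_s\,d\beta_s,\qquad
  M_t^{(2k+2)}=\int_0^t\langle z_u^{(2k+1)},R_u\,d\beta_u\rangle .
\]
The superscript is the order of the chaos. Define the continuous nondecreasing
function \(\rho\geq0\) by
\[
  \rho(t)^2:=\int_0^t\!\!\int_0^u\|R_u^\top P_s\|_F^2\,ds\,du .
\]
Two applications of the It\^o isometry give
\[
  \E\bigl(M_t^{(2k+2)}\bigr)^2
  =\int_0^t\!\!\int_0^u\E\bigl(M_s^{(2k)}\bigr)^2\,
  \|R_u^\top P_s\|_F^2\,ds\,du .
\]
Thus \(\|M_t^{(2)}\|_{L^2}=\rho(t)\). By induction and one more use of the
isometry, for every \(y\in\R^d\),
\begin{equation}\label{eq:decay}
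  \|M_t^{(2k)}\|_{L^2}\leq\rho(t)^k,\qquad
  \|\langle y,z_t^{(2k+1)}\rangle\|_{L^2}
  \leq\rho(t)^k\,\|\langle y,z_t^{(1)}\rangle\|_{L^2}.
\end{equation}

\paragraph{Freezing the future.}
Fix \(0<\delta\leq1/100\) and let
\(t=t(\delta):=\max\{s\leq1:\rho(s)\leq\delta\}\). Since \eqref{eq:sde} is
linear,
\[
  \xi=y_0M_t+\langle y,z_t\rangle,
\]
where \((y_0,y)\) is a function of the increments of \(\beta\) after time
\(t\). Either \(\rho(t)=\delta\), or else \(t=1\) and \(y_0=0\). Until the last
step of the proof we condition on these increments. Thus \((y_0,y)\) is
constant, and \(D\) refers to the noise on \([0,t]\). Set
\[
  \sigma^2:=\delta^2y_0^2+\|\langle y,z_t^{(1)}\rangle\|_{L^2}^2 .
\]
If \(\sigma=0\), then \(\xi=0\) by \eqref{eq:decay}. Otherwise let
\(F:=(\xi-y_0)/\sigma\), with chaos decomposition \(F=\sum_{m\geq1}F_m\). Then
\[
  |y_0|\leq\sigma/\delta,\qquad \|F_1\|_{L^2}^2+\|F_2\|_{L^2}^2=1,\qquad
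  \|F_m\|_{L^2}\leq\delta^{\lceil m/2\rceil-1}.
\]
Put \(F_*=\sum_{m\geq3}F_m\). Since \(31\delta\leq0.31\), we can sum
\eqref{eq:hyper} with \(q=32\). For \(0\leq i\leq3\) this gives
\begin{equation}\label{eq:rem}
  \|D^iF_*\|_{L^{32}}\leq C\delta,\qquad
  \|D^iF\|_{L^{32}}\leq C,\qquad \|\mathcal NF\|_{L^2}\leq C .
\end{equation}

\paragraph{A cutoff.}
The operator \(D^2F_2\) on \(\mathfrak H\) is nonrandom, symmetric and
Hilbert--Schmidt. Let \(\kappa\) be an eigenvalue of largest modulus, with unit
eigenvector \(e\). Since \(D^2F_2=(y_0/\sigma)D^2M_t^{(2)}\), we may choose
\(e\) independently of \((y_0,y)\).

Let \(G=D(F_1+F_2)\). In an eigenbasis of \(D^2F_2\), the coordinates of \(G\)
are \(f_a+\kappa_ag_a\). Here the \(f_a\) are constants, the \(\kappa_a\) are
the eigenvalues, and the \(g_a\) are independent standard normal variables.
Therefore
\begin{gather*}
  \E|G|^2=\sum_a(f_a^2+\kappa_a^2)
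  =\|F_1\|_{L^2}^2+2\|F_2\|_{L^2}^2\in[1,2],\\
  \operatorname{Var}|G|^2=\sum_a(4f_a^2\kappa_a^2+2\kappa_a^4)\leq8\kappa^2 .
\end{gather*}
Define
\[
  X:=\begin{cases}
  |DF|^2-\E|G|^2,& |\kappa|<\sqrt\delta,\\[2pt]
  \kappa^{-1}D_e^2F-1,& |\kappa|\geq\sqrt\delta .
  \end{cases}
\]
In the first case,
\[
  X=(|G|^2-\E|G|^2)+2\langle G,DF_*\rangle+|DF_*|^2,
  \qquad DX=2(D^2F)DF,
\]
and the first term of \(X\) lies in the sum of the first two chaoses. In the
second case, \(X=\kappa^{-1}D_e^2F_*\). In both cases \eqref{eq:hyper} and
\eqref{eq:rem} give
\[
  \|X\|_{L^{16}}\leq C\sqrt\delta,\qquad\|DX\|_{L^4}\leq C .
\]
Fix a smooth \(\phi:\R\to[0,1]\) that equals one on \([-\frac14,\frac14]\) and
vanishes outside \((-\frac12,\frac12)\). Put
\(\chi_\delta:=\phi(X)\phi(\delta F)\), and put \(\chi_\delta:=1\) if
\(\sigma=0\). Both \(1-\chi_\delta\) and \(D\chi_\delta\) vanish outside the
event \(\{|X|>\frac14\}\cup\{|\delta F|>\frac14\}\). By Markov's inequality,
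this event has probability at most \(C\delta^8\). Since
\(\|D\chi_\delta\|_{L^4}\leq C\), H\"older's inequality yields
\begin{equation}\label{eq:cut}
  \|1-\chi_\delta\|_{1,2}\leq C\delta^2 .
\end{equation}

\paragraph{A weighted bound.}
We claim that every \(W\in\mathbb D^{1,2}\) with \(0\leq W\leq\chi_\delta\)
satisfies
\begin{equation}\label{eq:weighted}
  \E[W\one_{\mathcal E}]\leq C\delta^{-1}\sqrt\epsilon\,\|W\|_{1,2}.
\end{equation}
This is clear if \(\sigma=0\). Otherwise, on \(\mathcal E\cap\{W>0\}\) we have
\[
  \tfrac12\leq|\xi|\leq|y_0|+\sigma|F|\leq\frac{3\sigma}{2\delta}.
\]
So we may assume that \(\sigma\geq\delta/3\). Then
\(\mathcal E=\{|F-a|\leq\eta\}\), where \(a=(1-y_0)/\sigma\) and
\(\eta=\epsilon/\sigma\leq3\epsilon/\delta\). It is therefore enough to prove
that
\begin{equation}\label{eq:weighted2}
  \E[W\one_{\mathcal E}]\leq C\sqrt{\eta/\delta}\,\|W\|_{1,2}.
\end{equation}
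This is trivial for \(\eta>1\), so let \(\eta\leq1\). Define
\(\theta(x)=2+\arctan((x-a)/\eta)\). Then \(\frac25\leq\theta\leq4\),
\(\theta'>0\), and \(\theta'(F)\geq1/(2\eta)\) on \(\mathcal E\).

Suppose that \(|\kappa|<\sqrt\delta\). Then \(|DF|^2\geq\frac12\) on
\(\{W>0\}\). By \eqref{eq:ibp} and \eqref{eq:rem},
\begin{align*}
  \frac{\E[W\one_{\mathcal E}]}{4\eta}
  &\leq\E\bigl[W\theta'(F)|DF|^2\bigr]\\
  &=\E\bigl[\theta(F)\bigl(W\mathcal NF-\langle DW,DF\rangle\bigr)\bigr]
  \leq C\|W\|_{1,2},
\end{align*}
which implies \eqref{eq:weighted2}.

Suppose instead that \(|\kappa|\geq\sqrt\delta\). Replacing \((F,a)\) by
\((-F,-a)\) if necessary, we may assume that \(\kappa>0\). Write \(F'=D_eF\)
and \(F''=D_e^2F\), so that \(F''\geq\sqrt\delta/2\) on \(\{W>0\}\). Let
\(\vartheta(x)=\arctan(x/\sqrt\eta)\) and \(\Phi=\theta(F)\vartheta(F')\). Then
\(|\Phi|\leq2\pi\) and
\[
  D_e\Phi=\theta'(F)\,F'\vartheta(F')+\theta(F)\,\vartheta'(F')\,F'' .
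\]
On \(\{W>0\}\) both terms are nonnegative. On \(\mathcal E\cap\{W>0\}\), the
first is at least \(\pi/(8\sqrt\eta)\) if \(|F'|\geq\sqrt\eta\), and the second
is at least \(\frac1{10}\sqrt{\delta/\eta}\) otherwise. Hence, by
\eqref{eq:ibp},
\[
  \tfrac1{10}\sqrt{\delta/\eta}\;\E[W\one_{\mathcal E}]
  \leq\E[WD_e\Phi]
  =\E\bigl[\Phi\,(W\beta(e)-D_eW)\bigr]\leq C\|W\|_{1,2}.
\]
This proves \eqref{eq:weighted2}, and with it \eqref{eq:weighted}.

\paragraph{Summing over scales.}
We now remove the conditioning. For \(k\geq0\), let \(\delta_k=2^{-k}/100\),
\(t_k=t(\delta_k)\) and \(\chi_k=\chi_{\delta_k}\). Let \(D^{[k]}\) be the
derivative with respect to the noise on \([0,t_k]\). Set \(\chi_{-1}=0\) and
\(W_k=(\chi_k-\chi_{k-1})_+\). Then \(0\leq W_k\leq\chi_k\) and
\(\sum_{k\leq m}W_k\geq\chi_m\). By \eqref{eq:cut}, \(\chi_m\to1\) in \(L^1\).
Thus
\[
  \PP(\mathcal E)\leq\sum_{k\geq0}\E[W_k\one_{\mathcal E}].
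\]
Let \(k\geq1\), and note that \(t_k\leq t_{k-1}\). For almost every value of
the increments after \(t_k\), the variable \(\chi_{k-1}\) is therefore in
\(\mathbb D^{1,2}\) as a function of the noise on \([0,t_k]\). Its derivative
is the restriction of \(D^{[k-1]}\chi_{k-1}\) to \([0,t_k]\). Consequently,
\[
  W_k\leq1-\chi_{k-1},\qquad
  |D^{[k]}W_k|\leq|D^{[k]}\chi_k|+|D^{[k-1]}\chi_{k-1}| .
\]
Now \eqref{eq:cut} gives \(\E W_k^2+\E|D^{[k]}W_k|^2\leq C\delta_k^4\). This
also holds for \(k=0\), because \(\delta_0\) is an absolute constant. Apply
\eqref{eq:weighted} to \(W_k\) conditionally on the increments after \(t_k\),
and take expectations. By the Cauchy--Schwarz inequality,
\[
  \PP(\mathcal E)\leq C\sqrt\epsilon\sum_{k\geq0}\delta_k^{-1}\delta_k^2
  \leq C\sqrt\epsilon .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hciz}}
We use \citet[Theorem~2.3]{BY}, with time rescaled and the order of the
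eigenvalues reversed. Let \(G_t\) be a real symmetric matrix Brownian motion
whose off-diagonal and diagonal entries have variances \(t\) and \(2t\).
Suppose that \(G_0\) is diagonal with strictly decreasing entries. The process
can be realized as \(G_t=\sum_ka_k(t)u_k(t)u_k(t)^\top\). Here the eigenvalues
\(a_1(t)>\dots>a_p(t)\) are continuous and never collide, and the orthonormal
vectors \(u_k\) solve
\begin{equation}\label{eq:flow}
  du_k=\sum_{l\neq k}\frac{u_l\,dB_{kl}}{a_k-a_l}
  -\frac12\sum_{l\neq k}\frac{u_k\,dt}{(a_k-a_l)^2},\qquad u_k(0)=e_k .
\end{equation}
The processes \(B_{kl}=B_{lk}\), \(k<l\), are independent standard Brownian
motions, and they are independent of the eigenvalue path.

\begin{proof}
The claim about \(e_j^\top Ow\) follows from the claim about \(w^\top Oe_j\),
because transposition maps \(\pi_{A,\Theta}\) to \(\pi_{\Theta,A}\). Fix \(w\)
and \(\epsilon\). The probability to be bounded is continuous in
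\((A,\Theta)\). It therefore suffices to treat strictly decreasing \(\Theta\)
and Lebesgue almost every decreasing \(A\).

\paragraph{Representation by the flow.}
Take \(G_0=2\Theta\). The density of \(G_1\) is proportional to
\(\exp(-\frac14\tr G^2+\tr G\Theta)\). Let \(O\) have rows
\(s_ku_k(1)^\top\), where the \(s_k\) are independent uniform signs. Then
\(G_1=O^\top AO\) with \(A=\diag(a_k(1))\). By the Weyl integration formula,
\(A\) has a positive density on the open chamber of decreasing diagonals, and
the law of \(O\) given \(A\) is \(\pi_{A,\Theta}\).

Let \(x_k(t)=\langle u_k(t),e_j\rangle\) and \(x'=(x_k)_{k\neq j}\). Since
\(w_j=0\),
\[
  w^\top Oe_j=\langle w',x'(1)\rangle,\qquad w':=(s_kw_k)_{k\neq j}.
\]
It is enough to prove the bound conditionally on the signs and on the whole
eigenvalue path. We fix these from now on.

\paragraph{Removing the other rotations.}
Let \(\beta=(B_{kj})_{k\neq j}\) and
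\(\Gamma_t=\diag\bigl((a_k-a_j)^{-1}\bigr)_{k\neq j}\). Define a matrix process
\(N\), indexed by \(k,l\neq j\), by
\[
  dN_{kl}=\frac{dB_{kl}}{a_k-a_l}\quad(k\neq l),\qquad
  dN_{kk}=-\frac12\sum_{1\leq l\leq p,\ l\neq k}\frac{dt}{(a_k-a_l)^2}.
\]
Then \eqref{eq:flow} gives
\[
  dx'=dN\,x'+x_j\Gamma\,d\beta,\qquad
  dx_j=-\langle x',\Gamma\,d\beta\rangle-\tfrac12\tr(\Gamma^2)\,x_j\,dt,
\]
with \(x'(0)=0\) and \(x_j(0)=1\). Let \(U\) solve \(dU=dN\,U\) with
\(U_0=I\). As the fundamental solution of a linear equation with bounded
coefficients, \(U\) is continuous and invertible. It is independent of
\(\beta\). Put
\[
  \alpha_t=\exp\Bigl(-\frac12\int_0^t\tr\Gamma_s^2\,ds\Bigr),\qquad
  M=x_j/\alpha,\qquad z=U^{-1}x' .
\]
Since \(N\) and \(\beta\) have zero covariation, variation of constants shows
that \((M,z)\) solves \eqref{eq:sde} with
\[
  P=\alpha\,U^{-1}\Gamma,\qquad R=-\alpha^{-1}U^\top\Gamma .
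\]
Moreover, \(\langle w',x'(1)\rangle=\langle U_1^\top w',z_1\rangle\).

Now condition on \(N\). The process \(\beta\) is still a Brownian motion, while
\(P\), \(R\) and \(U_1\) become nonrandom. Applying Lemma~\ref{lem:sde} to the
two vectors \(\pm U_1^\top w'\) gives the bound. Its constant does not depend
on anything we have conditioned on.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We identify the posterior and apply Theorem~\ref{thm:hciz}.

\begin{proof}
Let \(A=\diag(\ell_1,\dots,\ell_p)\) and \(\Theta=-\frac n2\Lambda^{-1}\). Both
have nonincreasing diagonals. As a function of \(\cB\), the likelihood is
proportional to
\[
  \exp\Bigl(-\frac n2\tr\bigl(S\cB\Lambda^{-1}\cB^\top\bigr)\Bigr)
  =\exp\tr\bigl(A\,\Xi\,\Theta\,\Xi^\top\bigr).
\]
By invariance of Haar measure,
\begin{equation}\label{eq:post}
  \text{under }\Pbar,\text{ the law of }\Xi\text{ given }Y\text{ is }
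  \pi_{A,\Theta}.
\end{equation}
Given \(Y\), put \(w=\cH^\top v(Y)\). Then \(w\neq0\), \(w_j=0\) and
\(\langle v(Y),b_j\rangle=w^\top\Xi e_j\). This variable is almost surely
nonzero, because \(\pi_{A,\Theta}\) has a density.

We may assume that \(\epsilon\leq1/2\). Recovery then requires \(f(Y)>0\) and
\[
  \Bigl|\frac{|w^\top\Xi e_j|}{f(Y)}-1\Bigr|\leq2\epsilon .
\]
Theorem~\ref{thm:hciz}, applied to \(w/f(Y)\), gives \eqref{eq:cond}. The
infimum over \(\cB\) is at most the Haar average, which proves the second
bound.

For the converse, take \(p=2\) and \(f\equiv1\). The recovery probability is
\(\PP(|\Xi_{21}|\geq1/(1+\epsilon))\). It does not depend on \(\cB\), and it is
continuous in \(\Lambda\). At \(\Lambda=I\) the line spanned by \(h_2\) is
uniformly distributed, so the probability equals
\[
  \frac2\pi\arccos\frac1{1+\epsilon}
  \geq\frac2\pi\sqrt{\frac{2\epsilon}{1+\epsilon}}>\frac{\sqrt\epsilon}2 .
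\]
It therefore exceeds \(\sqrt\epsilon/2\) when \(\lambda_2=1\) and
\(\lambda_1>1\) is close enough to one.
\end{proof}

\subsection{A stability lemma}
In this subsection and the next, we take \(\cB=I\) without loss of generality,
and we regard all sample quantities as functions of \(Z\). Distances between
matrices are in Frobenius norm.

\begin{lemma}[Stability at an observed gap]\label{lem:stab}
Let \(i\leq\min(p,n/2)\). There is a set \(\mathcal G\subset\R^{p\times n}\)
with \(\PP(Z\notin\mathcal G)\leq Ce^{-cn}\) such that, for all
\(Z\in\mathcal G\) and all \(Z'\),
\begin{align}
  \widehat\gamma_i(Z)\,\min_\pm|h_i(Z)\pm h_i(Z')|&\leq C\|Z-Z'\|_F,
  \label{eq:stab1}\\
  \widehat\gamma_i(Z)-12\,\widehat\gamma_i(Z')&\leq C\|Z-Z'\|_F .
  \label{eq:stab2}
\end{align}
\end{lemma}

\begin{proof}
Let \(\mathcal G=\{\ell_i>0,\ \Lambda\preceq K^2(S+\ell_iI)\}\), where \(K\) is
a large absolute constant.

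\paragraph{Probability of the good set.}
Split \(Y\) and \(Z\) into their first \(i\) rows \(Y_1,Z_1\) and their
remaining rows \(Y_2,Z_2\). Split \(\Lambda\) accordingly. By
\citet[Theorem~II.13]{DS},
\(\PP(\sigma_{\min}(Z_1)\leq\sqrt n-\sqrt i-t)\leq e^{-t^2/2}\). Hence
\(\sigma_{\min}(Z_1)\geq\sqrt n/4\) with probability at least \(1-e^{-cn}\). On
this event \(\ell_i\geq\lambda_i/16\).

Let \(\tau=\tr\Lambda_2\). For a unit vector \(x\in\R^n\), the variable
\(|Y_2x|^2\) is a weighted sum of independent \(\chi_1^2\) variables. The
weights are at most \(\lambda_i\) and sum to \(\tau\). Bernstein's inequality
and a union bound over a \(\frac14\)-net of size \(9^n\) show that, with
probability at least \(1-2e^{-n}\),
\[
  \|Y_2^\top Y_2-\tau I\|\leq C\bigl(\sqrt{n\lambda_i\tau}+n\lambda_i\bigr)
  \leq\tau/2+Cn\lambda_i .
\]
On both events,
\(n\ell_i\geq\lambda_{\min}(Y_2^\top Y_2)\geq\tau/2-Cn\lambda_i\), and
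therefore \(\|Y_2\|^2\leq Cn\ell_i\). For \(u=(u_1,u_2)\in\R^p\) we then have
\begin{gather*}
  \tfrac14\sqrt n\,|\Lambda_1^{1/2}u_1|\leq|Y_1^\top u_1|
  \leq|Y^\top u|+C\sqrt{n\ell_i}\,|u|,\\
  |\Lambda_2^{1/2}u_2|^2\leq16\,\ell_i|u|^2 .
\end{gather*}
Thus \(Z\in\mathcal G\) if \(K\) is large enough.

\paragraph{Perturbation.}
Let \(Z\in\mathcal G\), and mark quantities computed from \(Z'\) with a prime.
Put \(g=\widehat\gamma_i(Z)/\sqrt n\leq1\) and
\(\alpha=K\|Z-Z'\|_F/\sqrt n\). Both claims are trivial if
\(\alpha\geq g/144\), so assume that \(\alpha<g/144\).

Let \(T=(S+\ell_iI)^{-1/2}\). We have \(\|TY\|\leq\sqrt n\) and
\(\|T(Y'-Y)\|\leq\alpha\sqrt n\). Hence \(\|T(S'-S)T\|\leq3\alpha\leq1/2\).
Since \(\ell_i\|T\|^2\leq1\), it follows that
\[
  \bigl\|\ell_i(S'+\ell_iI)^{-1}-\ell_i(S+\ell_iI)^{-1}\bigr\|
  \leq6\alpha\leq g/24 .
\]
These two matrices have eigenvalues \(\omega_k'=\ell_i/(\ell_k'+\ell_i)\) and
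\(\omega_k=\ell_i/(\ell_k+\ell_i)\), with eigenvectors \(h_k'\) and \(h_k\).
Here \(\omega_i=1/2\), and \(|\omega_k-\omega_i|\geq g/6\) for \(k\neq i\). The
Davis--Kahan theorem gives \(\sin\angle(h_i,h_i')\leq C\alpha/g\), which is
\eqref{eq:stab1}. Weyl's inequality gives \(\omega_i'<1\), so \(\ell_i'>0\). It
also gives, for \(k\neq i\),
\[
  \frac g{12}\leq|\omega_k'-\omega_i'|
  =\frac{\ell_i\,|\ell_k'-\ell_i'|}{(\ell_k'+\ell_i)(\ell_i'+\ell_i)}
  \leq\frac{|\ell_k'-\ell_i'|}{\ell_i'} .
\]
This proves \eqref{eq:stab2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}
We use two consequences of Gaussian isoperimetry \citep{Led}. If
\(\PP(Z\in\mathcal A)\geq1/2\), then
\(\PP(\dist(Z,\mathcal A)>t)\leq e^{-t^2/2}\). If \(\PP(Z\in\mathcal A)\) is
only bounded away from zero, then \(\dist(Z,\mathcal A)\) is bounded in
probability, uniformly in the dimension.

\begin{proof}
For a unit vector \(u\), let \(\varphi=|\langle h_i,u\rangle|\). Let \(m\) be a
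median of \(\varphi\), and let \(\bar\gamma\) be a median of
\(\widehat\gamma_i\). Apply \eqref{eq:stab1} with \(Z'\) ranging over
\(\{\varphi\leq m\}\) and then over \(\{\varphi\geq m\}\). Apply
\eqref{eq:stab2} with \(Z'\) ranging over
\(\{\widehat\gamma_i\leq\bar\gamma\}\). Isoperimetry gives
\begin{equation}\label{eq:conc}
  \PP\bigl(\widehat\gamma_i|\varphi-m|>t\bigr)
  +\PP\bigl(\widehat\gamma_i-12\bar\gamma>t\bigr)\leq Ce^{-ct^2}.
\end{equation}
The term \(\PP(Z\notin\mathcal G)\) has been absorbed here, because both events
are empty for \(t\geq\sqrt n\). Taking \(u=b_i\) proves the bound for the
diagonal entry.

Now let \(u\perp b_i\). We must show that the median \(m\) is small. By
\eqref{eq:conc}, there is an absolute constant \(t_0\) such that, with
probability at least \(1/4\), both \(\widehat\gamma_i\geq\bar\gamma\) and
\(\widehat\gamma_i|\varphi-m|\leq t_0\). The law of \(\varphi\) is the law of
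\(|e_i^\top\Xi u|\) under \(\Pbar\), and \(u_i=0\). If \(m\bar\gamma>0\), then
\eqref{eq:post} and Theorem~\ref{thm:hciz} give
\[
  \frac14\leq\PP\Bigl(\Bigl|\frac\varphi m-1\Bigr|
  \leq\frac{t_0}{m\bar\gamma}\Bigr)\leq C\sqrt{\frac{t_0}{m\bar\gamma}} .
\]
Hence \(m\bar\gamma\leq C\) in all cases. Finally, since \(m\leq1\),
\[
  \widehat\gamma_i\varphi\leq\widehat\gamma_i|\varphi-m|
  +(\widehat\gamma_i-12\bar\gamma)_++12\,m\bar\gamma ,
\]
and \eqref{eq:conc} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dich}}
Write \(\xi=\Xi_{jj}\) and \(\mathfrak m=\max_{i\leq r,\,i\neq j}|\Xi_{ij}|\).
We first show that a large diagonal entry in an otherwise small column forces a
sample gap.

\begin{lemma}[A diagonal column produces a gap]\label{lem:gap}
In the setting of Theorem~\ref{thm:dich}, suppose that \(\mathfrak m\to0\) in
probability. Then \(\PP(|\xi|\geq a,\ \widehat\gamma_j\leq K)\to0\) for all
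fixed \(a,K>0\).
\end{lemma}

\begin{proof}
Take \(\cB=I\), and delete row and column \(j\) from \(S\). Let
\(\mu_1>\mu_2>\cdots\) be the positive eigenvalues of the resulting minor.
There are \(\min(n,p-1)\) of them, and \(\ell_k\geq\mu_k\geq\ell_{k+1}\). View
the corresponding unit eigenvectors \(u_k\) as vectors in \(\R^p\) orthogonal
to \(e_j\). Then
\begin{equation}\label{eq:minor}
  Su_k=\mu_ku_k+\sqrt{\lambda_j\mu_k/n}\;w_k\,e_j ,
\end{equation}
where \(w_k\) is the inner product of row \(j\) of \(Z\) with the \(k\)th right
singular vector of the other rows of \(Y\). The \(w_k\) are independent
standard normal variables. Extend them to an independent standard normal
sequence indexed by \(\mathbb Z\). Let \(\zeta\) be the infimum of the averages
of \(w_k^2\) over the integer intervals that start at \(j\) or end at \(j-1\).
The law of \(\zeta\) is fixed, and \(\zeta>0\) almost surely by the strong law
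of large numbers.

Let \(n>4K^2\), and work on the event
\(\{|\xi|\geq a,\ \widehat\gamma_j\leq K,\ S_{jj}\leq2\lambda_j\}\). The last
condition has probability tending to one. Since \(\xi^2\ell_j\leq S_{jj}\), we
have \(\lambda_j\geq a^2\ell_j/2\). Put
\[
  d_k=\sqrt n\,\Bigl|\frac{\mu_k}{\ell_j}-1\Bigr|,\qquad
  g_i=\sqrt n\,\Bigl|\frac{\ell_i}{\ell_j}-1\Bigr|,\qquad
  V=\sum_{i\neq j}\frac{\Xi_{ij}^2}{g_i^2}.
\]
By \eqref{eq:minor}, \(\langle h_j,u_k\rangle=\tau_k\xi\), where
\begin{equation}\label{eq:tau}
  \tau_k^2=\frac{\lambda_j\mu_k}{\ell_j^2}\,\frac{w_k^2}{d_k^2},
  \qquad\text{so}\qquad
  \tau_k^2\geq\frac{a^2w_k^2}{4d_k^2}\quad\text{if }\mu_k\geq\ell_j/2 .
\end{equation}
Bessel's inequality gives \(\sum_k\tau_k^2\leq a^{-2}\). We bound \(V\) from
both sides.

\paragraph{Upper bound.}
The numbers \(d_k^{-2}\) decrease as \(k\) moves up from \(j\) or down from
\(j-1\). Summation by parts and \eqref{eq:tau} therefore give
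\[
  \zeta\sum_{\mu_k\geq\ell_j/2}d_k^{-2}
  \leq\sum_{\mu_k\geq\ell_j/2}w_k^2d_k^{-2}\leq4a^{-4}.
\]
There are at most \(n\) other indices \(k\), and each has \(d_k^{-2}\leq4/n\).
By interlacing, \(g_i\geq d_i\) for \(i<j\) and \(g_i\geq d_{i-1}\) for
\(j<i\leq r\). For \(i>r\) we have \(g_i^2=n\). Thus
\[
  V\leq\mathfrak m^2\Bigl(\frac4{a^4\zeta}+4\Bigr)+\frac1n .
\]

\paragraph{Lower bound.}
Since \(\widehat\gamma_j\leq K\), interlacing gives an index
\(k\in\{j-1,j\}\) with \(d_k\leq K\). For this index, \(\mu_k\geq\ell_j/2\) and
\(\tau_k^2\geq a^2\zeta/(4K^2)\). We have
\(0=\langle e_j,u_k\rangle=\sum_i\Xi_{ij}\langle h_i,u_k\rangle\). Isolate the
term \(i=j\) and use the Cauchy--Schwarz inequality and \eqref{eq:minor}:
\[
  \xi^4\tau_k^2\leq V\,\frac n{\ell_j^2}\,|(S-\ell_jI)u_k|^2
  =V\,d_k^2(1+\tau_k^2)\leq\frac{2K^2V}{a^2}.
\]
Hence \(V\geq a^8\zeta/(8K^4)\). Because \(\mathfrak m\to0\) in probability,
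the two bounds on \(V\) are compatible only with probability tending to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Condition (c) implies (a), with \(f_{n,i}=\psi_j\one_{\{i=j\}}\).

Assume (a), and let \(\Delta=\max_{i\leq r}|f_{n,i}(Y)-|\Xi_{ij}||\). Let
\(\iota\) be the first index in \(\{1,\dots,r\}\setminus\{j\}\) that maximizes
\(f_{n,i}(Y)\). Then \(|\Xi_{\iota j}|\geq\mathfrak m-2\Delta\). If
\(\Delta\leq\epsilon\mathfrak m\) with \(\epsilon\leq1/4\), then
\(f_{n,\iota}\) recovers \(|\Xi_{\iota j}|\) to relative error \(2\epsilon\).
Theorem~\ref{thm:main} with \(v(Y)=h_\iota\) gives, for every \(a>0\),
\[
  \PP(\mathfrak m>a)\leq\Pbar(\Delta\leq\epsilon\mathfrak m)
  +\Pbar(\Delta>\epsilon a)\leq C\sqrt\epsilon+o(1).
\]
Letting \(\epsilon\downarrow0\) proves (b).

Assume (b), and take \(\cB=I\). We must show that \(|\xi|-\psi_j\to0\) in
probability. Every subsequence has a further subsequence along which either
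\(\xi\to0\) in probability, or \(\PP(|\xi|\geq a)\geq a\) for some fixed
\(a>0\). In the first case the median \(\psi_j\) also tends to zero.

In the second case, Lemma~\ref{lem:gap} provides numbers \(K_n\to\infty\) with
\(\PP(|\xi|\geq a,\ \widehat\gamma_j\leq K_n)\to0\). Let \(\mathcal G\) be the
set of Lemma~\ref{lem:stab} for the index \(j\). By Theorem~\ref{thm:gap}, the
set
\[
  \mathcal A_n=\bigl\{Z\in\mathcal G:\ \widehat\gamma_j>K_n,\
  \bigl||\xi|-\psi_j\bigr|\leq K_n^{-1/2}\bigr\}
\]
has probability at least \(a/2\) for large \(n\). Applying \eqref{eq:stab1}
from the points of \(\mathcal A_n\) gives, for every \(Z\),
\[
  \bigl||\xi|-\psi_j\bigr|\leq K_n^{-1/2}+CK_n^{-1}\dist(Z,\mathcal A_n).
\]
By isoperimetry, the right side tends to zero in probability. This proves (c).
\end{proof}

\end{document}
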